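# Online Convex Optimization of a Fixed Nonsmooth Plant: Near-Minimax Regret Without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much regret a feedback optimization controller must pay for having no model. The plant has $p$ inputs, is measured exactly once per step, and need not be differentiable. The objectives form an arbitrary sequence fixed in advance, and are convex and Lipschitz as functions of the input. For a constant disturbance, we design a model-free controller with expected static regret $O(\sqrt{T+p^3\log p})$, whereas two-point methods guarantee $O(\sqrt{pT})$. After order $p^3\log p$ steps, even an exact model therefore improves the worst-case regret by only a constant factor. Together with two-point methods and a known oracle lower bound, this identifies the model-free minimax regret on the Euclidean ball as $\sqrt T+\min\{T,\sqrt{pT},p^{3/2}\}$, up to logarithmic factors. We also bound the dynamic regret under occasional disturbance changes and extend the static bound to arbitrary norms.

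## 1. Introduction

Feedback optimization steers a physical plant to an efficient operating point by running an optimization algorithm on its measured outputs (Hauswirth et al., 2024). Gradient-based controllers need the input-output sensitivity of the plant. Model-free controllers perturb the input instead, and their standard guarantees are worse by a power of the input dimension.

The feedback in this problem is richer than in a bandit problem. The unknown object is the plant, while the objective is eventually revealed. A new objective can thus be evaluated on old measurements, and an old objective on new ones. For an affine plant, $p+1$ measurements reveal the sensitivity. With saturations or dead zones, however, a sensitivity measured at one input can be wrong at an arbitrarily close input. We show that reusing measurements still removes the dimension from the leading term of the regret.

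### 1.1. Related Work

**Model-free and gray-box feedback optimization.** Existing controllers estimate the sensitivity recursively (Picallo et al., 2022) or use zeroth-order gradient estimates (He et al., 2024b; Mehrnoosh & Bianchin, 2025). Our starting point is the gray-box controller of He et al. (2024a), which mixes such estimates with an approximate sensitivity. For smooth convex objectives and arbitrarily varying disturbances, its dynamic regret is $O(p^{2/3}T^{3/4}(1+C_T))$, where $C_T$ is the path length of the optimizers. That work asks when model information gives a provable advantage, and it proves upper bounds only.

**Zeroth-order online optimization.** Two evaluations of each loss give regret $O(\sqrt{pT})$ (Shamir, 2017), which is optimal for that feedback (Duchi et al., 2015). With $p+1$ fresh evaluations per step, one recovers first-order rates for smooth losses (Agarwal et al., 2010). Old queries have been reused to reduce variance, for a fixed smooth function by Hanzely et al. (2018) and online by Xiao et al. (2022), whose regret bound remains $O(\sqrt{pT})$. Treating a finite-difference gradient as feedback delayed by $p$ steps also leads to the rate $\sqrt{pT}$ (see Joulani et al., 2013).

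**Cutting planes and oracle complexity.** With first-order feedback at the played point, the cutting-plane game of online inverse optimization has horizon-independent regret (Cai et al., 2026), of optimal order $\sqrt p$ (Sakaue, 2026a; Gupta et al., 2026). Sakaue (2026b) proves related small-loss bounds. Up to a logarithm, our additive term is $\sqrt p$ times the $p$ steps needed to measure one gradient. Nearly quadratic lower bounds for minimizing one convex function from exact values are due to Kerger (2026) and, for randomized algorithms, Zhang et al. (2026).

**Borrowed tools.** We use the view of gradient descent as the mean of exponential weights (van der Hoeven et al., 2018), the centroid principle of cutting-plane methods (see Bertsimas & Vempala, 2004), and the volume argument of Blum & Kalai (1999). We estimate subgradients by finite differences at a random point, as in Lee et al. (2018). Contracting a metric along the difference of two subgradients goes back to the $r$-algorithm (Shor, 1985).

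### 1.2. Motivations and Contributions

To judge a gray-box design, one must know what can be achieved with no model. Is the dimension factor in model-free regret unavoidable? If it is not, for how long does a model remain useful? We answer these questions for convex Lipschitz objectives that are fixed in advance, with exact measurements.

- For a constant disturbance, we give a model-free controller with static regret $O(\sqrt{T+N})$, where $N=\Theta(p^3\log(2p))$. All its inputs are feasible. In any norm, it matches the usual mirror descent bound up to a constant once $T\ge N$.
- If the disturbance changes $S$ times and the step size is tuned to $C_T$, its dynamic regret is $O(\sqrt{(1+C_T)(T+N)}+NC_T+pS)$.
- On the ball with a constant disturbance, we determine the model-free minimax static regret for every horizon, up to logarithmic factors. With an approximate model of any accuracy, we do the same for $T\le p^2$ and for $T\ge p^3$. The lower bound is a short reduction to Zhang et al. (2026); the main new result is the upper bound.

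Section 2 states the problem and Section 3 describes the controller. Section 4 gives its guarantees, Section 5 derives the minimax rates, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem Formulation

At time $k=1,\dots,T$, the controller applies $u_k\in\mathcal U\subset\mathbb R^p$ and measures the steady-state output

$$y_k=h(u_k,d_k)\in\mathbb R^q. \tag{1}$$

The map $h$ and the disturbances $d_k$ are unknown. The objective $\Phi_k:\mathcal U\times\mathbb R^q\to\mathbb R$ is then revealed. From that time on, the controller can evaluate $\Phi_k$ at any input-output pair it has measured. The reduced objective is $f_k(u)=\Phi_k(u,h(u,d_k))$. All maps are Borel measurable, and norms are Euclidean unless stated otherwise.

**Assumption 2.1.** The known set $\mathcal U$ is compact and convex, has diameter $D$, and contains a ball with center $\bar u$ and radius $r>0$.

**Assumption 2.2.** Each $f_k$ is convex and $M$-Lipschitz on $\mathcal U$, with $M$ known.

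**Assumption 2.3.** The sequences $(\Phi_k)$ and $(d_k)$ are fixed before the interaction starts.

For deterministic comparators $u_k^*\in\mathcal U$, such as the minimizers of $f_k$, define

$$\mathrm{Reg}^d_T=\sum_{k=1}^T\big(\mathbb E f_k(u_k)-f_k(u_k^*)\big),\qquad C_T=\sum_{k=2}^T\|u_k^*-u_{k-1}^*\|. \tag{2}$$

The static regret $\mathrm{Reg}^s_T$ is the largest value of $\mathrm{Reg}^d_T$ over constant comparators. Exploratory inputs are charged like all others.

Let $n=3(p+1)$. The error made by reusing a recent measurement is

$$\nu_k=\max_{j:\,|j-k|<2n}\ \sup_{u\in\mathcal U}\big|\Phi_k(u,h(u,d_j))-f_k(u)\big|. \tag{3}$$

For a constant disturbance, $\nu_k=0$ however fast the objectives change. If the disturbance changes $S$ times, at most $4nS$ of the $\nu_k$ are nonzero. Some restriction on the disturbances is necessary. Without one, (1) contains noisy bandit convex optimization, whose regret is $\Omega(p\sqrt T)$ for large $T$ (Shamir, 2013).

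## 3. Design of the Model-Free Controller

The controller steers with subgradients measured at an outdated input. It later measures the error at one randomly chosen time. A nonzero error certifies that the objective bends, and the controller records this as a hinge in a convex potential.

**Parameters.** Let $K\ge1$ be an absolute constant such that $\mathbb EY^4\le K^2(\mathbb EY^2)^2$ for every real log-concave random variable $Y$. Such a constant exists by Borell's lemma (see Lovász & Vempala, 2007). Given a step size $\eta>0$ and a margin $\alpha\in(0,\frac12]$, set

$$\rho=\frac1{20K},\qquad \beta=\frac{\rho^2}{144\,\eta n^2M^2},\qquad \delta=\frac{\alpha r}{2p},\qquad \gamma=\frac{\alpha\delta}{p}. \tag{4}$$

Time is divided into epochs. An epoch has $B=\lceil pn\log(pn)\rceil$ blocks $I_1,\dots,I_B$ of $n$ steps each, so its length is $N=nB=\Theta(p^3\log(2p))$. Blocks $1$ and $B$ are *outer*, and the others are *inner*.

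**Potential.** Let $\mathcal U'=(1-\alpha)\mathcal U+\alpha\bar u$. For a convex function $\Psi$, let $\pi_\Psi$ be the probability density on $\mathcal U'$ proportional to $e^{-\beta\Psi}$, and let $m(\Psi)$ be its mean. An epoch starts from a point $o\in\mathcal U'$, which is $\bar u$ in the first epoch. It initializes

$$\Psi=\Psi_0=\frac{\|\cdot-o\|^2}{2\eta},\qquad c_1=m(\Psi_0).$$

**Probing.** Block $b$ has a probing center $c_b$. At its start, the controller makes three uniform draws, independently of each other and of the past:

- an offset $\xi_b\in[-\delta,\delta]^p$;
- a set $P_b\subset I_b$ of $p+1$ probing times;
- an audit time $s_b\in I_b$.

Let $e_1,\dots,e_p$ be the standard basis and $e_0=0$. At the times in $P_b$, the controller applies $a^i=c_b+\xi_b+\gamma e_i$ for $i=0,\dots,p$ and stores the outputs $y^i$. For every revealed objective, these data give a subgradient estimate at $c_b$:

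$$G_b(k)=\operatorname{Proj}_{\{\|g\|\le M\}}\left(\frac{\Phi_k(a^i,y^i)-\Phi_k(a^0,y^0)}{\gamma}\right)_{i=1}^p. \tag{5}$$

**Updates.** For $k\in I_b$ in increasing order, set

$$x_k=m(\Psi),\qquad z_k=x_k+\tfrac12(x_k-c_b), \tag{6a}$$

$$w_k=\begin{cases}z_k,& b\text{ inner and }k\notin P_b,\\ c_b,&\text{otherwise,}\end{cases}\qquad g_k=\begin{cases}G_{b-1}(k),& b\text{ inner},\\ G_b(k),& b\text{ outer},\end{cases} \tag{6b}$$

$$\Psi\leftarrow\Psi+\langle g_k,\cdot-x_k\rangle. \tag{6c}$$

At non-probing times the input is $u_k=w_k$. In an outer block the inputs do not depend on $x_k$, so (6a) and (6c) are executed when the block ends and $G_b$ is available. The next center is $c_{b+1}=z_{s_b}$.

In an inner block, each time is a probing time with probability $\frac13$, and $\frac13c_b+\frac23z_k=x_k$. The extrapolation in (6a) thus cancels, in expectation, the linear cost of returning to $c_b$.

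**Audit.** Let $b$ be an inner block. Put $j=b$ if $s_b\in P_b$ and $j=b+1$ otherwise, so that $w_{s_b}=c_j$. After the updates (6) of block $b+1$, set $m_b=m(\Psi)$ and

$$\Delta_b=G_j(s_b)-G_{b-1}(s_b),\qquad H_b=n\,\langle\Delta_b,\cdot-m_b\rangle_+,\qquad \Psi\leftarrow\Psi+H_b, \tag{7}$$

where $t_+=\max\{t,0\}$. After the last audit, the next epoch starts from $o^+=\arg\min_{\mathcal U'}\Psi$.

*Remark 3.1.* The controller uses no derivative of $h$ or $\Phi_k$, and it does not detect disturbance changes. It does require means of explicit log-concave densities. These need no measurements, and we treat them as exact. We do not analyze the arithmetic cost or optimize constants.

## 4. Performance Certificates

Call $g$ a *$\chi$-subgradient* of $f$ at $a$, for $\chi\ge0$, if $f(u)\ge f(a)+\langle g,u-a\rangle-\chi$ for all $u\in\mathcal U$. The first lemma describes the effect of playing $w$ while using a subgradient from another point $a$.

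**Lemma 4.1.** *Let $a,w\in\mathcal U$. Let $g$ be a $\chi$-subgradient of $f$ at $a$, let $g'$ be a $\chi'$-subgradient at $w$, and put $\Delta=g'-g$. For all $u\in\mathcal U$ and $m\in\mathbb R^p$,*

$$f(w)-f(u)\le\langle g,w-u\rangle-\langle\Delta,u-m\rangle_++|\langle\Delta,w-m\rangle|+|\langle\Delta,a-m\rangle|+\chi+\chi'.$$

*Proof.* See Appendix A.1. □

The two absolute values are the cost of the outdated subgradient. The hinge is a gain against the comparator. The controller keeps $a$ and $w$ within a small fraction of a standard deviation of the mean $m$ of $\pi_\Psi$, in every direction. The average gain over $u\sim\pi_\Psi$ then covers the cost, however sharp the kink is.

Passing from this average to a fixed comparator costs one volume term per epoch. As a result, an epoch satisfies the same kind of inequality as $N$ steps of gradient descent with an exact model.

**Lemma 4.2.** *Let Assumptions 2.1–2.3 hold. All inputs lie in $\mathcal U$. For every complete epoch $J$ and every deterministic $u\in\mathcal U'$,*

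$$\mathbb E\sum_{k\in J}\big(f_k(w_k)-f_k(u)\big)\le\frac{\mathbb E\|u-o\|^2-\mathbb E\|u-o^+\|^2}{2\eta}+C_0\eta M^2N+3\sum_{k\in J}\zeta_k,$$

*where $C_0$ is an absolute constant and $\zeta_k=2MD\big(\alpha+\min\{1,p\nu_k/(\gamma M)\}\big)$.*

*Proof.* See Appendices A.2 and A.3. □

Summing over epochs gives the main theorem.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, and put $V_T=\sum_{k=1}^T\min\{1,p\nu_k/(\gamma M)\}$. For every comparator sequence, the controller (5)–(7) satisfies*

$$\mathrm{Reg}^d_T\le\frac{D^2+2DC_T}{2\eta}+(C_0\eta M^2+8\alpha MD)(T+N)+MNC_T+6MDV_T. \tag{8}$$

*Suppose that the disturbance changes at most $S$ times and that $C_T\le\bar C$. With $\alpha=1/(T+N)$ and $\eta=M^{-1}\sqrt{D(D+\bar C)/(T+N)}$,*

$$\mathrm{Reg}^d_T=O\Big(M\sqrt{D(D+\bar C)(T+N)}+MN\bar C+MDpS\Big). \tag{9}$$

*In particular, for a constant disturbance and $\bar C=0$,*

$$\mathrm{Reg}^s_T=O\Big(MD\sqrt{T+p^3\log(2p)}\Big). \tag{10}$$

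*All implied constants are absolute.*

*Proof.* See Appendix A.4. □

*Remark 4.4.* For $T\ge\max\{N,\ N^2\bar C/D,\ p^2S^2\}$, the bound (9) is $O(M\sqrt{D(D+\bar C)T})$. This is the optimal order even with full information (Zhang et al., 2018). We do not claim that the terms $MN\bar C$ and $MDpS$ are optimal. If the disturbance changes substantially at every step, (8) is vacuous, whereas the bound of He et al. (2024a) still applies under their assumptions.

The argument extends beyond Euclidean geometry.

**Corollary 4.5.** *Let Assumptions 2.1–2.3 hold in an arbitrary norm, and let the disturbance be constant. Let $\omega:\mathcal U\to[0,R^2]$ be $1$-strongly convex in that norm and differentiable in the interior of $\mathcal U$. Then a model-free controller with feasible inputs achieves $\mathrm{Reg}^s_T=O(MR\sqrt{T+N})$.*

*Proof.* See Appendix A.5. □

For example, on $\{u\ge0:\sum_iu_i\le1\}$ with the $\ell_1$ norm, the entropy gives regret $O(M\sqrt{T\log(p+1)})$ for $T\ge N$.

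## 5. The Minimax Value of a Model

Let $\mathcal U$ be the Euclidean unit ball and let the disturbance be constant. A model of known accuracy $\epsilon\in[0,M]$ is a sequence of vector fields $\phi_k$, fixed in advance, such that $\phi_k(u)$ is within $\epsilon$ of a subgradient of $f_k$ at $u$ of norm at most $M$. Once $\Phi_k$ is revealed, the controller may evaluate $\phi_k$ at any input it has applied.

In the differentiable case, an approximate sensitivity $\hat H$ gives $\phi_k=\nabla_u\Phi_k+\hat H^\top\nabla_y\Phi_k$. The case $\epsilon=0$ is an exact model. The case $\epsilon=M$ is model-free, because $\phi_k=0$ is then allowed.

Let $\mathcal R(T,p,\epsilon)$ be the infimum over randomized controllers of the worst-case $\mathrm{Reg}^s_T$. The worst case is over all plants, objectives and models that satisfy these conditions and Assumptions 2.2 and 2.3.

**Theorem 5.1.** *There are absolute constants $c,C,p_0>0$ such that, for all $p\ge p_0$, $T\ge1$ and $\epsilon\in[0,M]$,*

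$$\mathcal R(T,p,\epsilon)\le C\Big(M\sqrt T+\min\big\{\epsilon T,\ \epsilon\sqrt{pT},\ Mp^{3/2}\sqrt{\log p}\big\}\Big),$$

$$\mathcal R(T,p,\epsilon)\ge c\Big(M\sqrt T+\epsilon\min\big\{T,\ \sqrt{pT/\log p},\ p^{3/2}/\log p\big\}\Big).$$

*Proof.* See Appendix A.6. □

For $\epsilon=M$, the two bounds agree within a factor $O(\log^{3/2}p)$ at every horizon. Omitting $M$ and logarithms, the minimax regret is as follows.

| Horizon | No model | Exact model |
|---|---|---|
| $T\le p$ | $T$ | $\sqrt T$ |
| $p\le T\le p^2$ | $\sqrt{pT}$ | $\sqrt T$ |
| $p^2\le T\le p^3$ | $p^{3/2}$ | $\sqrt T$ |
| $T\ge p^3$ | $\sqrt T$ | $\sqrt T$ |

The familiar factor $\sqrt p$ is therefore transient. The model-free regret is essentially flat between $p^2$ and $p^3$ steps, after which it has the model-based order. For general $\epsilon$, the bounds agree up to logarithms when $T\le p^2$ or $T\ge p^3$. Between these horizons, a gap remains for intermediate accuracies.

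## 6. Conclusion

For a fixed, exactly measured plant and convex Lipschitz objectives chosen in advance, the lack of a model adds at most $O(p^{3/2}\sqrt{\log(2p)})$ to an $O(\sqrt T)$ static regret. On the ball, the exponent $3/2$ cannot be improved. No smoothness is needed, because the kinks that invalidate an old subgradient also pay for its error. Open questions include the sharp dependence on the path length, the gray-box rate between $p^2$ and $p^3$ steps, and a practical implementation.

## A. Appendix

### A.1. Proof of Lemma 4.1

Add the inequalities $f(u)\ge f(a)+\langle g,u-a\rangle-\chi$ and $f(a)\ge f(w)+\langle g',a-w\rangle-\chi'$. This gives

$$f(u)-f(w)\ge\langle g,u-w\rangle+\langle\Delta,a-w\rangle-\chi-\chi'.$$

The subgradient inequality at $w$ also gives

$$f(u)-f(w)\ge\langle g,u-w\rangle+\langle\Delta,u-w\rangle-\chi'.$$

Taking the better of the two bounds,

$$f(w)-f(u)\le\langle g,w-u\rangle+\langle\Delta,w-m\rangle-\max\{\langle\Delta,a-m\rangle,\langle\Delta,u-m\rangle\}+\chi+\chi'.$$

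The claim follows from $\max\{s,t\}\ge t_+-|s|$. □

### A.2. Auxiliary Lemmas

Call $\Psi$ *admissible* if it is the sum of $\Psi_0$ and a convex Lipschitz function. Then $\beta\Psi$ is $(\beta/\eta)$-strongly convex. The inequality of Brascamp & Lieb (1976), applied on the convex set $\mathcal U'$, gives

$$\operatorname{Var}_{\pi_\Psi}(\varphi)\le(\eta/\beta)\operatorname{Lip}(\varphi)^2\quad\text{for every Lipschitz }\varphi. \tag{11}$$

For $X\sim\pi_\Psi$, let $\sigma_\Psi(v)$ be the standard deviation of $\langle v,X\rangle$. This is a norm in $v$, and we denote its dual by $\|y\|_\Psi=\sup_{v\ne0}\langle v,y\rangle/\sigma_\Psi(v)$. By (4), we have $12nM\sqrt{\eta\beta}=\rho$.

**Lemma A.1.** *Let $\Psi$ be admissible, $m=m(\Psi)$ and $X\sim\pi_\Psi$.*

*(i) For every $v$, $\mathbb E\langle v,X-m\rangle_+\ge10\rho\,\sigma_\Psi(v)$.*

*(ii) If $\|y-m\|_\Psi\le10\rho$, then $y\in\mathcal U'$.*

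*(iii) Let $\Psi'=\Psi+W$, with $W$ convex and $12nM$-Lipschitz. The norms $\|\cdot\|_\Psi$ and $\|\cdot\|_{\Psi'}$ differ by a factor of at most $5/4$. In either norm, $m(\Psi')-m$ has length at most $5\rho/4$.*

*Proof.* (i) The variable $Y=\langle v,X-m\rangle$ is centered and log-concave. Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, so $\mathbb E|Y|\ge\sigma_\Psi(v)/K$. Hence $\mathbb EY_+=\frac12\mathbb E|Y|\ge10\rho\,\sigma_\Psi(v)$.

(ii) By (i), every $v$ satisfies

$$\langle v,y-m\rangle\le\mathbb E\langle v,X-m\rangle_+\le\max_{x\in\mathcal U'}\langle v,x-m\rangle.$$

Thus no hyperplane strictly separates $y$ from $\mathcal U'$.

(iii) Let the subscript $t\in[0,1]$ refer to the admissible potential $\Psi+tW$, whose mean we write as $\mu_t$. For bounded $\varphi$, we have $\frac{d}{dt}\mathbb E_t\varphi=-\operatorname{Cov}_t(\varphi,\beta W)$. By (11), $\operatorname{Var}_t(\beta W)\le\rho^2$. With $Y_t=\langle v,X-\mu_t\rangle$, the Cauchy–Schwarz inequality gives

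$$\Big|\frac d{dt}\langle v,\mu_t\rangle\Big|\le\rho\,\sigma_t(v),\qquad \Big|\frac d{dt}\sigma_t(v)^2\Big|=\big|\operatorname{Cov}_t(Y_t^2,\beta W)\big|\le\rho K\sigma_t(v)^2.$$

By the second bound, any two values of $\sigma_t(v)$ have ratio at most $e^{\rho K/2}\le5/4$. Integrating the first bound proves the claim about the means. □

**Lemma A.2.** *Every value $\Psi$ of the potential from the start of block $b$ to the end of block $\min\{b+2,B\}$ satisfies $\|c_b-m(\Psi)\|_\Psi\le4\rho$. All $c_b$ and $z_k$ lie in $\mathcal U'$, and all inputs lie in the interior of $\mathcal U$.*

*Proof.* A block adds $n$ affine functions of slope at most $M$, and at most one hinge of slope at most $2nM$. Lemma A.1(iii) therefore applies to any two potentials within four consecutive blocks. This proves the bound for $c_1=m(\Psi_0)$.

Suppose the bound holds for $c_b$. Let $k\in I_b$, and let $\Psi^k$ be the potential that defines $x_k$. Then $\|z_k-x_k\|_{\Psi^k}\le2\rho$, so $z_k\in\mathcal U'$ by Lemma A.1(ii). For a potential $\Psi$ in blocks $b+1,\dots,b+3$,

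$$\|z_k-m(\Psi)\|_\Psi\le\|z_k-x_k\|_\Psi+\|x_k-m(\Psi)\|_\Psi\le\tfrac54\cdot2\rho+\tfrac54\rho\le4\rho.$$

Taking $k=s_b$ completes the induction.

Finally, a probing offset has norm at most $p\delta+\gamma<\alpha r$. The ball of radius $\alpha r$ around any point of $\mathcal U'$ lies in $\mathcal U$. □

**Lemma A.3.** *Let $\chi_b(k)$ be the least $\chi\ge0$ for which $G_b(k)$ is a $\chi$-subgradient of $f_k$ at $c_b$. Let $k$ lie in block $b$ or in an adjacent block. If a $\sigma$-field $\mathcal G$ determines $c_b$ and is independent of $\xi_b$, then $\mathbb E[\chi_b(k)\mid\mathcal G]\le\zeta_k$.*

*Proof.* Condition on $\mathcal G$. Put $a=c_b+\xi_b$ and $\lambda_i=(f_k(a+\gamma e_i)-f_k(a))/\gamma$. Almost surely, $f_k$ is differentiable at all these points. By convexity,

$$0\le\lambda_i-\partial_if_k(a)\le\partial_if_k(a+\gamma e_i)-\partial_if_k(a).$$

Average the right side over the $i$-th coordinate of $\xi_b$. The two integrals cancel except on two intervals of length $\gamma$, and $|\partial_if_k|\le M$. The average is thus at most $M\gamma/\delta$. Summing over $i$,

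$$\mathbb E\|\lambda-\nabla f_k(a)\|_1\le pM\gamma/\delta=\alpha M. \tag{12}$$

By (3), each quotient in (5) differs from $\lambda_i$ by at most $2\nu_k/\gamma$. The projection does not increase the distance to $\nabla f_k(a)$. Moreover, $\nabla f_k(a)$ is a $2M\|\xi_b\|$-subgradient at $c_b$, and $2\|\xi_b\|\le2p\delta\le\alpha D$. Hence

$$\chi_b(k)\le\alpha MD+D\|\lambda-\nabla f_k(a)\|_1+2pD\nu_k/\gamma.$$

Combine this with (12) and the trivial bound $\chi_b(k)\le2MD$. □

### A.3. Proof of Lemma 4.2

Feasibility was shown in Lemma A.2. Write the final potential of the epoch as $\Psi_{\rm end}=\Psi_0+L$, where

$$L=\sum_{k\in J}\langle g_k,\cdot-x_k\rangle+\sum_{b=2}^{B-1}H_b.$$

Let $\sigma_b=\sigma_\Psi(\Delta_b)$, with $\Psi$ the potential just before $H_b$ is added. Put $Q=8\rho n\sum_{b=2}^{B-1}\sigma_b$.

**Step 1: reduction to $Q-L(u)$.** Let $b$ be an inner block, and let $\mathcal F$ be generated by all draws before this block. By Assumption 2.3, the center $c_b$ and all of $x_k,z_k,g_k$ for $k\in I_b$ are $\mathcal F$-measurable. Indeed, they depend only on earlier draws and on the fixed sequences. Since $\mathbb E[w_k\mid\mathcal F]=x_k$,

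$$\mathbb E\langle g_k,w_k-u\rangle=\mathbb E\langle g_k,x_k-u\rangle. \tag{13}$$

Let $Z_k=f_k(w_k)-f_k(u)-\langle g_k,w_k-u\rangle$. For $k\in I_b$, these variables are determined by $\mathcal F$ and $P_b$. The audit time $s=s_b$ is independent of $(\mathcal F,P_b)$, so

$$\sum_{k\in I_b}\mathbb EZ_k=n\,\mathbb EZ_s.$$

Apply Lemma 4.1 to $f_s$ with $a=c_{b-1}$, $w=w_s=c_j$, $g=G_{b-1}(s)$, $g'=G_j(s)$ and $m=m_b$. The mean $m_b$ is computed in block $b+1$, so Lemma A.2 applies to $c_{b-1}$, $c_b$ and $c_{b+1}$. Each absolute value in Lemma 4.1 is therefore at most $4\rho\sigma_b$, and

$$nZ_s\le-H_b(u)+8\rho n\sigma_b+n\sum_{i=b-1}^{b+1}\chi_i(s).$$

For each $i$, the offset $\xi_i$ is independent of $(c_i,s_b)$. Lemma A.3 thus gives $n\,\mathbb E\chi_i(s)\le\sum_{k\in I_b}\zeta_k$. Together with (13), this yields

$$\mathbb E\sum_{k\in I_b}\big(f_k(w_k)-f_k(u)\big)\le\mathbb E\Big[\sum_{k\in I_b}\langle g_k,x_k-u\rangle-H_b(u)+8\rho n\sigma_b\Big]+3\sum_{k\in I_b}\zeta_k.$$

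In an outer block, $w_k=c_b$ and

$$f_k(c_b)-f_k(u)\le\langle g_k,x_k-u\rangle+\langle g_k,c_b-x_k\rangle+\chi_b(k).$$

By Lemma A.2 and (11), the middle term is at most $4\rho M\sqrt{\eta/\beta}=48\eta nM^2$. By Lemma A.3, $\mathbb E\chi_b(k)\le\zeta_k$. There are $2n$ such times, and $n^2\le N$. Summing over all blocks,

$$\mathbb E\sum_{k\in J}\big(f_k(w_k)-f_k(u)\big)\le\mathbb E[Q-L(u)]+96\eta M^2N+3\sum_{k\in J}\zeta_k. \tag{14}$$

The next three steps bound $Q-L(u)$ on every sample path.

**Step 2: the hinges pay for $Q$.** Define $F(\Psi)=-\beta^{-1}\log\int_{\mathcal U'}e^{-\beta\Psi}$. Then

$$F(\Psi+W)-F(\Psi)=-\beta^{-1}\log\mathbb E_{\pi_\Psi}e^{-\beta W}.$$

For $W=\langle g_k,\cdot-x_k\rangle$, the function $t\mapsto\log\mathbb E_{\pi_\Psi}e^{-t\beta W}$ and its derivative vanish at $t=0$. Its second derivative is $\beta^2\operatorname{Var}_{\pi_{\Psi+tW}}(W)$, which is at most $\beta\eta M^2$ by (11). So the update (6c) decreases $F$ by at most $\eta M^2/2$.

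For $W=H_b\ge0$, use $-\log t\ge1-t$ and the bound $e^{-t}\le1-t+t^2/2$ for $t\ge0$. With Lemma A.1(i),

$$F(\Psi+H_b)-F(\Psi)\ge\mathbb E_{\pi_\Psi}H_b-\tfrac\beta2\mathbb E_{\pi_\Psi}H_b^2\ge n\sigma_b\big(10\rho-\tfrac12\beta n\sigma_b\big).$$

By (11), $\beta n\sigma_b\le2nM\sqrt{\eta\beta}=\rho/6$. The increase is therefore at least $8\rho n\sigma_b$. Summing over the epoch,

$$F(\Psi_{\rm end})-F(\Psi_0)\ge Q-\tfrac12\eta M^2N. \tag{15}$$

**Step 3: the volume term.** The function $L$ is convex and $\Lambda$-Lipschitz, with $\Lambda=3MN$. For every $x$, we have $\Lambda\|x-o\|\le\Psi_0(x)+\eta\Lambda^2/2$. Applying this to $x\in\mathcal U'$ and to $o^+$ gives

$$\Psi_{\rm end}(x)-\Psi_{\rm end}(o^+)\le\Psi_0(x)-\Psi_0(o^+)+\Lambda\|x-o\|+\Lambda\|o^+-o\|\le2\Psi_0(x)+\eta\Lambda^2.$$

By convexity and $N\ge2$,

$$\Psi_{\rm end}\big((1-\tfrac1N)o^++\tfrac1Nx\big)\le\Psi_{\rm end}(o^+)+\Psi_0(x)+9\eta M^2N.$$

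Restrict the integral in $F(\Psi_{\rm end})$ to the set $(1-\frac1N)o^++\frac1N\mathcal U'\subset\mathcal U'$ and change variables. The Jacobian is $N^{-p}$, so

$$F(\Psi_{\rm end})-F(\Psi_0)\le\Psi_{\rm end}(o^+)+9\eta M^2N+\frac p\beta\log N. \tag{16}$$

Since $N\le(pn)^3$ and $pn^2\log(pn)\le N$, the last term is at most $432\rho^{-2}\eta M^2N$.

**Step 4: conclusion.** The point $o^+$ minimizes the $(1/\eta)$-strongly convex function $\Psi_{\rm end}$ on $\mathcal U'$. Hence

$$\Psi_{\rm end}(o^+)\le L(u)+\frac{\|u-o\|^2-\|u-o^+\|^2}{2\eta}. \tag{17}$$

Combining (15)–(17),

$$Q-L(u)\le\frac{\|u-o\|^2-\|u-o^+\|^2}{2\eta}+(10+432\rho^{-2})\eta M^2N.$$

Substituting into (14) proves the lemma with $C_0=106+432\rho^{-2}$. □

### A.4. Proof of Theorem 4.3

Complete the last epoch by setting $\Phi_k=0$, $d_k=d_T$ and $u_k^*=u_T^*$ for $k>T$. This changes neither the regret, nor $C_T$, nor $V_T$. The new horizon is at most $T+N$.

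Let epoch $i$ start at time $k_i$ from the point $o_i$. Apply Lemma 4.2 to this epoch with the comparator $v_i=(1-\alpha)u_{k_i}^*+\alpha\bar u$. The distance terms satisfy

$$\sum_i\big(\|v_i-o_i\|^2-\|v_i-o_{i+1}\|^2\big)\le D^2+2D\sum_{i\ge2}\|v_i-v_{i-1}\|\le D^2+2DC_T.$$

For $k$ in epoch $i$, the Lipschitz property gives

$$f_k(u_k)-f_k(w_k)\le\alpha MD,\qquad f_k(v_i)-f_k(u_k^*)\le\alpha MD+M\|u_{k_i}^*-u_k^*\|.$$

The distance $\|u_{k_i}^*-u_k^*\|$ is at most the path length within the epoch, so these terms contribute at most $MNC_T$ in total. Also, $3\sum_k\zeta_k\le6\alpha MD(T+N)+6MDV_T$. Adding the bounds proves (8).

With $S$ disturbance changes, $V_T\le4nS\le24pS$. Substituting the stated $\alpha$ and $\eta$ gives (9), and taking $\bar C=S=0$ gives (10). □

### A.5. Proof of Corollary 4.5

Let $\|\cdot\|_*$ be the dual norm, and let $\mathcal B(x,o)=\omega(x)-\omega(o)-\langle\nabla\omega(o),x-o\rangle$. We modify the controller in three places.

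1. Use $\Psi_0=\mathcal B(\cdot,o)/\eta$, and start the first epoch at $o_1=\arg\min_{\mathcal U'}\omega$.
2. Take coordinates in an Auerbach basis, in which the basis vectors and the coordinate functionals all have norm one. Then $\|x\|\le\|x\|_1$ and $\|g\|_*\le\|g\|_1$.
3. In (5), take a point of $\{\|g\|_*\le M\}$ that is nearest in the dual norm.

The proof of Lemma 4.2 used the Euclidean structure in four places.

- Inequality (11) holds for strong convexity in any norm (Bobkov & Ledoux, 2000). It also follows from the Brascamp–Lieb inequality, because $\langle Av,v\rangle\ge\kappa\|v\|^2$ for all $v$ implies $\langle A^{-1}g,g\rangle\le\|g\|_*^2/\kappa$.
- In Lemma A.3, the new projection at most doubles the error. The lemma holds with $2\zeta_k$ in place of $\zeta_k$.
- Step 3 needs only $\Psi_0(x)\ge\|x-o\|^2/(2\eta)$, which follows from strong convexity.
- Optimality of $o^+$ gives $\Psi_{\rm end}(u)\ge\Psi_{\rm end}(o^+)+\mathcal B(u,o^+)/\eta$. The last term of (17) becomes $(\mathcal B(u,o)-\mathcal B(u,o^+))/\eta$.

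For a constant comparator these terms telescope, and $\mathcal B(u,o_1)\le R^2$ for $u\in\mathcal U'$. As in Appendix A.4,

$$\mathrm{Reg}^s_T\le R^2/\eta+(C_0\eta M^2+14\alpha MD)(T+N).$$

Strong convexity at the midpoint of a diameter gives $D^2\le8R^2$. Choose $\eta=R/(M\sqrt{T+N})$ and $\alpha=1/(T+N)$. □

### A.6. Proof of Theorem 5.1

**Upper bound.** The third term of the minimum follows from (10). For the other two we use projected online gradient descent (Zinkevich, 2003). With step size $\eta$ and input vectors $\hat g_t$, its iterates satisfy

$$\sum_t\langle\hat g_t,x_t-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|\hat g_t\|^2. \tag{18}$$

Feeding it $\phi_k(u_k)$ gives regret $O(M\sqrt T+\epsilon T)$. This proves the first term, and also the second when $T<p$.

For $T\ge p$, we use the model as a control variate in a two-point estimate. This is a known device (see, e.g., Wang et al., 2026). Set $\alpha=1/(2T)$ and group the times in pairs. At the iterate $x\in\mathcal U'$, draw $\xi\in[-\delta,\delta]^p$ and $i\in\{1,\dots,p\}$ uniformly and independently. Apply $a=x+\xi$ and then $a+\gamma e_i$.

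For each time $k$ of the pair, let $\lambda$ be the vector of difference quotients of $f_k$ at $a$, as in Lemma A.3. Let $\tau$ be the vector $\lambda-\phi_k(a)$ with every coordinate clipped to $[-\epsilon,\epsilon]$. After the pair, the controller can compute

$$\hat g_k=\phi_k(a)+p\,\tau_ie_i.$$

Almost surely, $\tau^*=\nabla f_k(a)-\phi_k(a)$ has norm at most $\epsilon$. Hence (12) gives $\mathbb E\|\tau-\tau^*\|_1\le\alpha M$. Also, $\|\tau\|^2\le\epsilon^2+2\epsilon\|\tau-\tau^*\|_1$. Conditionally on $x$, it follows that

$$\big\|\mathbb E[\hat g_k-\nabla f_k(a)]\big\|\le\alpha M,\qquad \mathbb E\|\hat g_k\|^2\le8M^2+2p(\epsilon^2+2\epsilon\alpha M)\le10M^2+2p\epsilon^2.$$

Apply (18) on $\mathcal U'$ to the sum of the two estimates of each pair. The bias, the offsets, the shrinkage of $\mathcal U$ and a possible unpaired last step cost $O(M)$ in total. Optimizing $\eta$ gives regret $O(M\sqrt T+\epsilon\sqrt{pT})$.

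**Lower bound.** First take $\Phi_k(u,y)=\pm M\langle e_1,u\rangle$ with independent uniform signs, and let the model be exact. Every controller has expected loss zero. By Khintchine's inequality, the best constant input has expected total loss at most $-M\sqrt{T/2}$. Hence $\mathcal R\ge M\sqrt{T/2}$.

For the second term, assume $\epsilon>0$. We use the following theorem of Zhang et al. (2026).

> There are absolute constants $L_0,c_1,p_1>0$ and $\theta_0\in(0,1)$ with the following property. Let $p\ge p_1$, $0<\theta\le\theta_0$ and $\ell=\min\{p,\theta^{-2}\}$. Consider any randomized algorithm that makes fewer than $c_1p\ell/\log\ell$ exact value queries on the unit ball. For some convex $L_0$-Lipschitz function $f$, its output is more than $\theta$-suboptimal with probability greater than $1/2$.

Take $q=1$, $h(u,d)=(\epsilon/L_0)f(u)$, $\Phi_k(u,y)=y$ and $\phi_k=0$. This model has accuracy $\epsilon$, and each step reveals one value of $f$. Set

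$$t=\min\Big\{T,\Big\lfloor\frac{c_1p^2}{2\log p}\Big\rfloor\Big\},\qquad \theta=\min\Big\{\theta_0,\sqrt{\frac{c_1p}{2t\log p}}\Big\}.$$

For $p_0$ large enough, $t\ge1$. Both $p$ and $\theta^{-2}$ are at least $2t\log p/(c_1p)$. Since $1<\ell\le p$, this gives $c_1p\ell/\log\ell\ge2t>t$.

Run any controller for $t$ steps and output the average of its inputs. This is a $t$-query algorithm, so its expected error exceeds $\theta/2$ for some $f$. Every term of the regret against a minimizer of $f$ is nonnegative. By convexity,

$$\mathrm{Reg}^s_T\ge\frac{\epsilon\,t\,\theta}{2L_0}\ge c'\epsilon\min\Big\{T,\ \sqrt{\frac{pT}{\log p}},\ \frac{p^{3/2}}{\log p}\Big\}$$

for an absolute constant $c'>0$. The larger of the two lower bounds is at least half their sum, which proves the theorem. □
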